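# A CONVERSE TO THE BAI–SILVERSTEIN THEOREM: FROM TIGHTNESS OF THE TRACE FOR ALL POPULATIONS TO THE FLUCTUATIONS OF BULK EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B_n=(1/N)\sum_{j\le N}T_n^{1/2}X_jX_j^\top T_n^{1/2}$, where the $X_j$ are i.i.d. random vectors in $\mathbb R^n$, $n/N\to c\in(0,\infty)$, and $T_n$ is nonrandom with eigenvalues bounded away from $0$ and $\infty$. No moments are assumed, and no independence among coordinates. We show that if $\operatorname{tr}B_n-\operatorname{tr}T_n$ is tight for every such sequence $T_n$, then so is every centered linear spectral statistic with a test function analytic on $\mathbb R$. Moreover, $\|B_n\|$ is tight, and in the bulk the Stieltjes transform is within $O_P(1/(n\Im z))$ of its Marčenko–Pastur approximation, however small $\Im z$ is. The converses hold, and we give an equivalent condition on the law of $X_1$. The same hypothesis forces the eigenvalue counting function at a bulk point to be asymptotically normal with the real Wishart variance $\pi^{-2}\log n$. The passage from the global to the local scale rests on the noncommutative little Grothendieck inequality.

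*Key words and phrases.* Linear spectral statistics, local law, dependent coordinates, eigenvalue counting function, Grothendieck inequality.

## 1. Introduction

Spectral methods for high-dimensional data are calibrated by limit theorems, and each theorem comes with a model for the sampled vectors. As a rule, finer conclusions require stronger models. Convergence of the spectral distribution needs only a law of large numbers for quadratic forms, whereas results on individual eigenvalues have needed independent coordinates or strong concentration. We show that, for i.i.d. samples, several conclusions of very different apparent strength are the same property.

For each $n$ let $X_1,\dots,X_N$ be independent copies of an arbitrary random vector $X\in\mathbb R^n$, and suppose $c_n=n/N\to c\in(0,\infty)$. Call a sequence $T_n$ of nonrandom real positive definite matrices *admissible* if $\|T_n\|$ and $\|T_n^{-1}\|$ are bounded. Put
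$$B_n=\frac1N\sum_{j=1}^NT_n^{1/2}X_jX_j^\top T_n^{1/2}.$$
Let $F^{B_n}$ and $H_n$ be the empirical spectral distributions of $B_n$ and $T_n$, and let $F_n=F^{c_n,H_n}$ be the law of Marčenko and Pastur (1967). The Stieltjes transform $\underline m_n(z)$ of $(1-c_n)I_{[0,\infty)}+c_nF_n$ is, for $z\in\mathbb C^+$, the unique solution in $\mathbb C^+$ of
$$z=-\frac1{\underline m_n}+c_n\int\frac{t\,dH_n(t)}{1+t\underline m_n}.\tag{1.1}$$
It extends continuously to $(0,\infty)$, where $F_n$ has density $f_n=\Im\underline m_n/(\pi c_n)$ [Silverstein and Choi (1995)]. Define
$$G_n(x)=n[F^{B_n}(x)-F_n(x)],\qquad M_n(z)=\int\frac{dG_n(\lambda)}{\lambda-z}.$$

Bai and Silverstein (2004), Theorem 1.1(i), proved that $\int f\,dG_n$ is tight for analytic $f$ and every bounded $T_n$, provided the coordinates of $X$ are i.i.d. copies of a fixed standardized variable with finite fourth moment. (They assume that $H_n$ converges. For tightness this is removed by passing to subsequences.) Consider the simplest example,
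$$\int x\,dG_n(x)=\operatorname{tr}B_n-\operatorname{tr}T_n=\frac1N\sum_{j=1}^N(X_j^\top T_nX_j-\operatorname{tr}T_n).$$
This is a sum of i.i.d. scalars, and it seems to say nothing about the fine structure of the spectrum. We prove that its tightness for all populations implies tightness of the other statistics, and also determines the fluctuations of single eigenvalues.

We need two definitions. With $\|\cdot\|$ the spectral norm and $\|\cdot\|_p$ the Schatten norms, let
$$\rho(X)=\|\mathsf EXX^\top-I\|_1,\qquad \kappa(X)=\frac1n\max_{A}\operatorname{Var}(X^\top AX),$$
the maximum being over real symmetric $A$ with $\|A\|\le1$. Call $z_n\in\mathbb C^+\cup(0,\infty)$ a *bulk sequence* if
$$\liminf_n\Im\big(z_n\underline m_n(z_n)\big)>0.$$
For real points this means $\liminf x_nf_n(x_n)>0$. Every constant sequence in $\mathbb C^+$ is a bulk sequence, because $\Im(z\underline m_n)=c_n\Im z\int\lambda|\lambda-z|^{-2}dF_n$.

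**THEOREM 1.1.** *For i.i.d. real samples with $n/N\to c\in(0,\infty)$, the following are equivalent.*

(a) *For every admissible $T_n$, the sequence $\operatorname{tr}B_n-\operatorname{tr}T_n$ is tight.*

(b) *For every admissible $T_n$ and every real-analytic $f$ on $\mathbb R$, the sequence $\int f\,dG_n$ is tight.*

(c) *For every $\alpha\in(0,1/2)$ there is an $R$ such that $N\mathsf P(|X|^2>Rn)\le\alpha$ for all $n$, and such that $\rho$ and $\kappa$, computed for $X$ conditioned on $|X|^2\le Rn$, are bounded in $n$.*

(d) *For every admissible $T_n$, the sequence $\|B_n\|$ is tight, and $(\Im z_n)M_n(z_n)$ is tight for every bulk sequence $z_n\in\mathbb C^+$.*

**THEOREM 1.2.** *Assume the equivalent conditions of Theorem 1.1. Let $T_n$ be admissible and let $x_n$ be a real bulk sequence. Then*
$$\frac{\pi G_n(x_n)}{\sqrt{\log n}}\xrightarrow{D}N(0,1).\tag{1.2}$$
*If $k_n=nF_n(x_n)$ is an integer and $\lambda_{k_n}$ is the $k_n$th smallest eigenvalue of $B_n$, then*
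$$\frac{\pi nf_n(x_n)(\lambda_{k_n}-x_n)}{\sqrt{\log n}}\xrightarrow{D}N(0,1).\tag{1.3}$$

Statement (d) is the averaged local law at the optimal rate, with no factor $n^\epsilon$ or $\log n$. Local laws for independent coordinates are due to Pillai and Yin (2014) and Knowles and Yin (2017), among others. The closest work is that of Fan, Ma, Paquette and Wang (2026) and Ma and Misiakiewicz (2026). They allow dependent coordinates, assuming that $X^\top AX$ concentrates on the scale $n^\epsilon\|A\|_2$ with overwhelming probability. Under such assumptions one also obtains high-probability bounds, regular edges and anisotropic estimates, none of which we claim. Theorem 1.1 instead identifies the exact condition for (d).

Conditions for the Marčenko–Pastur limit itself were given by Bai and Zhou (2008) and, in necessary and sufficient form, by Yaskov (2016). For extensions of the Bai–Silverstein theorem under sufficient conditions see Najim and Yao (2016) and Yin and Zhou (2026). Limits like (1.3) were found for Gaussian ensembles by Gustavsson (2005), Su (2006) and O'Rourke (2010). They were extended to matrices with independent entries by Tao and Vu (2012), Bourgade and Mody (2019) and Landon and Sosoe (2020).

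By Chebyshev's inequality, (a) holds whenever $\mathsf EXX^\top=I$ and $\kappa(X)$ is bounded. This covers isotropic log-concave vectors, by Theorem 1.2 of Letwin (2026), and four-wise independent uniform signs. It also covers independent standardized coordinates whose fourth moments are bounded only on average. In that case $\operatorname{Var}(X^\top AX)/\|A\|_2^2$ can be of order $n$.

One population is not enough in (a). Let $n$ be even, let $g\sim N(0,I_{n/2})$, and let $X$ be $\sqrt2(g,0)$ or $\sqrt2(0,g)$ with equal probabilities. For $T_n=I$ the centered trace is tight. Given the numbers $N/2\pm O_P(\sqrt N)$ of samples of each kind, $B_n$ is a direct sum of two independent Wishart matrices. At a fixed $x$ inside the bulk their centerings depend smoothly on these numbers and the linear terms cancel, so they add up to $nF_n(x)+O_P(1)$. Applying Theorem 1.2 to each block, we find that the limit in (1.2) is $N(0,2)$.

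We begin the proofs by normalizing the samples. The main tool is due to Pisier (1978), in the form given by Haagerup (1985): *if $u$ is a bounded linear map from a $C^*$-algebra to a Hilbert space, there are states $\varphi,\psi$ such that*
$$\|u(A)\|^2\le\|u\|^2\big(\varphi(A^*A)+\psi(AA^*)\big)\quad\text{for all }A.\tag{1.4}$$

Assume (c), and fix $\alpha$ and a small $\gamma>0$. Conditioning on $\max_j|X_j|^2\le Rn$ keeps the samples i.i.d. and changes probabilities by at most $\alpha$. So we may suppose that $\rho$ and $\kappa$ are bounded. Put $\Sigma=\mathsf EXX^\top$.

Given an orthogonal projection $\Pi$, consider replacing each $X_j$ by $\Pi^\perp X_j+\Pi g_j$, with independent standard Gaussian vectors $g_j$. This changes $B_n$ by a matrix of rank at most $2\operatorname{rank}\Pi$ and turns $\Sigma$ into $\Pi^\perp\Sigma\Pi^\perp+\Pi$. The new quadratic form has variance at most
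$$3\operatorname{Var}(X^\top\Pi^\perp A\Pi^\perp X)+C\operatorname{tr}A^2.$$

Do this first with the spectral projection of $\Sigma$ on $[0,1/2)$, whose rank is at most $2\rho$. Now $\Sigma\ge I/2$. Replace $X$ by $\Sigma^{-1/2}X$ and $T_n$ by $\Sigma^{1/2}T_n\Sigma^{1/2}$. This preserves the eigenvalues of $B_n$, admissibility and the boundedness of $\kappa$, and it moves $T_n$ by $O(1)$ in trace norm.

The map $u(A)=X^\top AX-\operatorname{tr}A$, from complex matrices to $L^2$, has $\|u\|^2\le Cn$. Taking the real parts of the density matrices in (1.4), we obtain a real $D'\ge0$ with $\operatorname{tr}D'\le Cn$ and $\operatorname{Var}(X^\top AX)\le\operatorname{tr}D'A^2$ for real symmetric $A$. Make a second replacement, with $\Pi$ the spectral projection of $D'+I$ on $(\gamma^2n,\infty)$, whose rank is at most $C\gamma^{-2}$. With $D=\Pi^\perp D'+I$ we then have, for large $n$ and all real symmetric $A$,
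$$\mathsf EXX^\top=I,\qquad \operatorname{Var}(X^\top AX)\le K\operatorname{tr}DA^2,\qquad I\le D\le\gamma^2nI,\qquad\operatorname{tr}D\le Kn.\tag{1.5}$$
Here $K$ does not depend on $\gamma$. The main part of the paper is the proof of the next lemma.

**LEMMA 1.1.** *Assume (1.5), and let $\|T_n\|,\|T_n^{-1}\|,c_n,c_n^{-1}\le K$. Let $z=x+iv$ satisfy $\Im(z\underline m_n(z))\ge1/K$ and $Nv\ge\gamma^{-4}$. There is a $C=C(K)$ with the following property. If $\gamma\le1/C$ and $n\ge C$, there are an event $\Omega$ with $\mathsf P(\Omega^c)\le C\gamma^{1/4}$ and, on an enlarged probability space, real martingale differences $|\zeta_k|\le1$ such that*
$$\mathsf E\,I_\Omega\,v|M_n(z)|\le C,\tag{1.6}$$
$$\mathsf E\,I_\Omega\Big|\Im\int\log(\lambda-z)\,dG_n(\lambda)-\sum_{k=1}^N\zeta_k\Big|\le C,\tag{1.7}$$
$$\mathsf E\Big|\sum_{k=1}^N\mathsf E_{k-1}\zeta_k^2-\log(1+1/v)\Big|\le C.\tag{1.8}$$

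Logarithms are principal, and $\mathsf E_k$ is conditional expectation given the first $k$ steps.

We now deduce from (c) the local law in (d) and Theorem 1.2. A perturbation of rank $r$ changes the counting function by at most $r$. Hence it changes $vM_n(z)$ and $\Im\int\log(\lambda-z)\,dG_n$ by at most $\pi r$.

By Lemma 2.2 below, a sequence within $o(1)$ of a bulk sequence is again a bulk sequence. The same lemma shows that an $O(1)$ change of $T_n$ in trace norm preserves bulk sequences. Along them it changes $n\int(\lambda-z)^{-1}dF_n$ and $n\int\log(\lambda-z)\,dF_n$ by $O(1)$, and so also $nF_n(x)$, on letting $v\downarrow0$. It therefore suffices to treat the normalized samples, and then to take first $\gamma$ and then $\alpha$ small.

Put $v_0=\gamma^{-4}/N$. If $\Im z_n\ge v_0$, the local law follows from (1.6). For the Stieltjes transform $g$ of a positive measure and $v<v_0$, we have
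$$v|g(x+iv)-g(x+iv_0)|\le v_0\Im g(x+iv_0),$$
since $v/|\lambda-x-iv|$ increases with $v$. The transform of $F_n$ is bounded in the bulk, so the case $\Im z_n<v_0$ follows as well.

Next, integrating $|\arctan(1/t)-t/(1+t^2)|\le C/(1+t^2)$ with $t=(\lambda-x)/v_0$ gives, for $z=x+iv_0$,
$$\Big|\pi G_n(x)+\Im\int\log(\lambda-z)\,dG_n\Big|\le C\big(v_0|M_n(z)|+nv_0\big).$$
Thus $\pi G_n(x_n)=-\sum\zeta_k+O_P(1)$ on $\Omega$. The $\zeta_k$ are bounded, and their conditional variances sum to $\log n+O_P(1)$. The martingale central limit theorem [Billingsley (1995), Theorem 35.12] gives (1.2).

Finally, take $x_n'=x_n+t\sqrt{\log n}/(\pi nf_n(x_n))$. The event $\lambda_{k_n}\le x_n'$ is the event
$$G_n(x_n')\ge k_n-nF_n(x_n')=-(t+o(1))\sqrt{\log n}/\pi,$$
where we used that $f_n$ is Lipschitz near $x_n$, again by Lemma 2.2. This proves (1.3).

To prove Lemma 1.1 we insert the samples one at a time, each in place of a deterministic matrix. This interpolation was used at negative real arguments by Cheng and Montanari (2024); see also Cheng (2026). It is related to the barrier method in Srivastava and Vershynin (2013), and to the method of characteristics in Huang and Landon (2019) and von Soosten and Warzel (2019). The new point is that the weight $D$ can be carried along the interpolation.

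Section 2 proves that the interpolation is stable. Section 3 shows that its quadratic forms acquire Gaussian second moments, and Section 4 completes the proof of Lemma 1.1. Section 5 contains the remaining parts of Theorem 1.1.

## 2. Stability of the interpolation

In Sections 2–4 we assume the hypotheses of Lemma 1.1. We write $T=T_n$ and let $\mu$ be the law of $X$. Constants depend only on $K$. Transposition involves no conjugation, and
$$[A](U)=U^\top AU-\operatorname{tr}A.$$
We first collect three lemmas.

**LEMMA 2.1** [Burkholder (1973), Sections 20–21]. *Let $Z_j$ be a complex martingale with $Z_0=0$ and differences $\delta_j$, and put $\langle Z\rangle=\sum\mathsf E_{j-1}|\delta_j|^2$. Then $\mathsf E|Z_j|\le C\mathsf E\langle Z\rangle^{1/2}$. If $\Phi$ is continuous and nondecreasing, $\Phi(0)=0$ and $\Phi(2t)\le64\Phi(t)$, then*
$$\mathsf E\Phi(\max_j|Z_j|)\le C\mathsf E\Phi(\langle Z\rangle^{1/2})+C\sum_j\mathsf E\Phi(|\delta_j|).$$

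**LEMMA 2.2.** *For $z\in\mathbb C^+$ put $b=-z\underline m_n(z)$ and $P_0=N^{-1}bT(bT-z)^{-1}$. Then*
$$\operatorname{tr}P_0=1-b,\qquad n\int\frac{dF_n}{\lambda-z}=\operatorname{tr}(bT-z)^{-1},\tag{2.1}$$
$$n\int\log(\lambda-z)\,dF_n=\operatorname{tr}\log(bT-z)-N(\log b+1-b).\tag{2.2}$$
*Wherever $-\Im b\ge1/K$, we have $|b|,|z|\in[1/C,C]$, $\|(bT-z)^{-1}\|\le C$ and $\Re(N\operatorname{tr}P_0^2)\le1-1/C$. At such points a smooth variation of $(z,T)$ gives $|\dot b|\le C(|\dot z|+\|\dot T\|_1/N)$.*

PROOF. The identities (2.1) restate (1.1). By (2.1), the two sides of (2.2) have the same derivative, and their difference vanishes at $i\infty$.

Taking imaginary parts in $1/b-1=N^{-1}\operatorname{tr}(b-zT^{-1})^{-1}$ gives $N\|P_0\|_2^2\le1$. Hence $|1-b|\le\sqrt{c_n}$. The inequality $\Im\operatorname{tr}P_0\ge1/K$ then excludes very large and very small $|z|$. The resolvent bound follows from $\Im(bt-z)\le-t/K$. Also,
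$$\Re\operatorname{tr}P_0^2=\|P_0\|_2^2-2\|\Im P_0\|_2^2\le\frac1N-\frac2{K^2n}.$$
Implicit differentiation gives
$$(1-N\operatorname{tr}P_0^2)\,\dot b=-N\operatorname{tr}P_0^2\big(\dot zT^{-1}-zT^{-1}\dot TT^{-1}\big),$$
which proves the last claim. $\square$

For $0\le k\le N$ set
$$s_k=N-k+Nv,\quad u_k=(s_k/s_0)^{1/5},\quad\varepsilon_k=(s_k/s_0)^{1/10}+(s_N/s_k)^{1/4},\quad\gamma_k=\min(\varepsilon_k,\gamma).$$
Then $N\le s_0\le CN$ and $s_k^{-1/4}\le\gamma_k\le\varepsilon_k\le2$. Since $\varepsilon_i\le\varepsilon_k(s_i/s_k)^{1/10}$ for $i\le k$, we have the following bounds, used without further comment:
$$\sum_{i\le k}\frac{\varepsilon_i^q}{s_i^a}\le\frac{C\varepsilon_k^q}{s_k^{a-1}}\quad(0\le q\le2,\ a\ge3/2),\qquad\sum_{k\le N}\frac{\varepsilon_k^q}{s_k}\le C_q\quad(q>0).$$

Define two functions of the matrix $D$, both nonincreasing in $k$:
$$D_k=\min(D,u_kn),\qquad J_k=\min\big((nD)^{1/2},s_k^{1/4}D\big).$$
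Comparing eigenvalues, we find
$$I\le D_k\le\gamma_kJ_k,\qquad u_kD\le D_k\le D\le J_k\le s_k^{1/4}D,\qquad\|J_k\|_2\le Cn.\tag{2.3}$$
Write $\|A\|_{(k)}=\|D_k^{1/2}A\|_2+\|AD_k^{1/2}\|_2$. Since $D_0=D$, (1.5) gives $\|[A]\|_{L^2(\mu)}\le C\|A\|_{(0)}$ for every complex $A$. The next lemma, proved in the Appendix, lowers the weight by discarding a small set.

**LEMMA 2.3.** *There are sets $\mathcal G_k\subset\mathbb R^n$ with $\mu(\mathcal G_k^c)\le Cu_k/s_k$ such that the restrictions $\nu_k=\mu|_{\mathcal G_k}$ satisfy the following for $i\le\min(j,k)$. For complex matrices $A$ and vectors $w$,*
$$\|[A]\|_{L^2(\nu_k)}\le C\|A\|_{(i)},\qquad\int|U^\top w|^4\,d\nu_k(U)\le C|w|^2|D_i^{1/2}w|^2.\tag{2.4}$$
*If $A=A^\top$, then*
$$\|U^\top AU'\|_{L^4(\nu_k\otimes\nu_j)}\le C\|A\|_{(i)}+C\big(\|A\|\,\|D_i^{1/2}AD_i^{1/2}\|\big)^{1/2}.\tag{2.5}$$

We now construct the interpolation. Starting from $P_0$, define complex symmetric matrices by
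$$Q_k^{-1}=P_{k-1}^{-1}-I,\qquad bP_k^{-1}=\sum_{j\le k}\chi_jX_jX_j^\top+(N-k)bI-NzT^{-1},$$
where
$$e_k=[Q_k](X_k),\qquad\chi_k=I\{X_k\in\mathcal G_k,\ |e_k|\le1/4\}.$$
Thus some samples are rejected. Section 4 shows that there are few of them. Put
$$d_k=\operatorname{tr}(Q_k-P_0),\qquad\beta_k=b+X_k^\top Q_kX_k=1+d_k+e_k.$$

Let $\Theta_k=(N-k)|\Im b|I+NvT^{-1}$, which is comparable to $s_kI$. For $P=P_k$ or $Q_k$ we have $P\Theta_kP^*=|b|^2\Im(P/b)$, and likewise with $P$ and $P^*$ interchanged on the left. Consequently
$$\|P\|\le C/s_k,\qquad PP^*,\ P^*P\le C\Im(P/b)/s_k.\tag{2.6}$$

We monitor three quantities:
$$t_k=\operatorname{tr}(P_k-P_0),\qquad\sigma_k=\operatorname{tr}P_k^2,\qquad V_k=|\operatorname{tr}D(P_k-P_0)|^2+\|J_k^{1/2}(P_k-P_0)J_k^{1/2}\|_2^2.$$
Let $\tilde\sigma_k=\sigma_0/(1-k\sigma_0)$, which is $O(1/N)$ by Lemma 2.2. Let $\tau$ be the first $k$ at which one of the inequalities
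$$|t_k|\le s_k^{-1/2},\qquad|\sigma_k-\tilde\sigma_k|\le s_k^{-5/4},\qquad V_k\le1\tag{2.7}$$
fails, with $\tau=N+1$ if none does. *Every estimate concerning step $k$ is made on the event $\{\tau\ge k\}$*, which is determined by the first $k-1$ samples. We often drop the subscript $k$.

Apply (2.6) and (2.7) to $P_{k-1}$, and use $Q=P_{k-1}(I-P_{k-1})^{-1}=P_{k-1}+QP_{k-1}$. This gives
$$\|D^{1/2}Q\|_2+\|J^{1/2}Q\|_4+|d|\le Cs^{-1/2},\qquad\|J^{1/2}QJ^{1/2}\|_2\le C,\tag{2.8}$$
$$|\operatorname{tr}Q^2|+\big|\|Q\|_2^2-1/s\big|\le C\varepsilon/s.\tag{2.9}$$
For the second term of (2.9), note that $\operatorname{tr}Q\Theta_kQ^*=|\Im b|+O(|d|)$ and $\Theta_k=s|\Im b|I+O(s_N)$.

Let $A=QWQ$ or $QW\bar Q$, and let $\|W_0\|_2\le1$. Hölder's inequality for Schatten norms, with (2.3), (2.6) and (2.8), gives the following bounds up to constants.

| Case | $W$ | $\Vert A\Vert_1$ | $\Vert A\Vert_{(k)}$ |
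|---|---|---|---|
| 1 | $\Vert W\Vert\le1$ | $s^{-1}$ | $s^{-3/2}$ |
| 2 | $W_0$ | $s^{-3/2}$ | $s^{-3/2}$ |
| 3 | $D_k^{1/2}W_0$ or $W_0D_k^{1/2}$ | $s^{-3/2}$ | $\varepsilon/s$ |
| 4 | $J^{1/2}W_0J^{1/2}$ or $D$ | $s^{-1}$ | $(\gamma_k/s)^{1/2}$ |
| 5 | $J$ | $s^{-3/4}$ | $(\gamma_k/s)^{1/2}$ |

Case 5 and (2.4) imply, for $l\ge k$,
$$\int|J_k^{1/2}Q_kU|^4\,d\nu_l(U)\le C\gamma_k/s_k.\tag{2.10}$$

For small $\gamma$ we have $|d|\le1/4$. Put $y_k=\chi_k\beta_k^{-1/2}Q_kX_k$, and set $y_k=0$ if $\chi_k=0$ or $\tau<k$. The rank-one inversion formula and (2.6) give
$$P_k=Q-yy^\top,\qquad|y|^2\le C/s.$$
Decompose the increment as
$$P_k-P_{k-1}=\Delta_k-\xi_k,\qquad\xi_k=yy^\top-\mathsf E_{k-1}yy^\top.$$

The variable $\phi=1-\chi/\beta$ is bounded. It equals $d+e+O(|d|^2+|e|^2)$ on $\mathcal G_k$, and $1$ elsewhere. Since $\mathsf E_{k-1}e=0$ and $\mathsf E_{k-1}|e|^2\le C/s$,
$$\mathsf E_{k-1}\phi=d+O(1/s),\qquad\mathsf E_{k-1}|\phi|^2\le C/s.$$
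For predictable $W$ and $A=QWQ$ we have $y^\top Wy=(1-\phi)(\operatorname{tr}A+[A])$. Hence
$$\mathsf E_{k-1}|y^\top Wy-\operatorname{tr}A|^2\le C\|A\|_1^2/s+C\|A\|_{(k)}^2.\tag{2.11}$$
The same bound holds for $y^\top W\bar y$, with $A=QW\bar Q$.

Because $Q-P_{k-1}=Q(I-P_{k-1})Q$, the drift satisfies, with $A=QWQ$,
$$\operatorname{tr}W\Delta_k=(\mathsf E_{k-1}\phi)\operatorname{tr}A+\mathsf E_{k-1}\phi[A]-\operatorname{tr}AP_{k-1}.$$
Apply the Cauchy–Schwarz inequality to the middle term. On $\mathcal G_k$ use (2.4), and on its complement use $u_k^{1/2}\|A\|_{(0)}\le\|A\|_{(k)}$. We obtain
$$|\operatorname{tr}W\Delta_k-d\operatorname{tr}A|\le C\|A\|_1/s+Cs^{-1/2}\|A\|_{(k)}.\tag{2.12}$$
By duality, Cases 2–4 give
$$\|\Delta_k\|_2\le Cs^{-2},\qquad\|\Delta_k\|_{(k)}\le C\varepsilon s^{-3/2},\qquad|\operatorname{tr}D\Delta_k|+\|J^{1/2}\Delta_kJ^{1/2}\|_2\le C\gamma_k^{1/2}/s.\tag{2.13}$$

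**LEMMA 2.4.** *We have $\mathsf P(\tau\le N)\le C\gamma^{1/4}$ and $\mathsf EI_{\{\tau\ge k\}}|d_k|^2\le C/s_k^2$. For nonrandom $W$,*
$$\mathsf EI_{\{\tau>N\}}|\operatorname{tr}W(P_N-P_0)|\le C\|W\|/s_N.$$

PROOF. Since $J_k$ is nonincreasing, (2.10) and (2.13) give $\mathsf E_{k-1}V_k\le V_{k-1}+C\gamma_k^{1/2}/s_k$. Thus
$$\mathsf EV_{\tau\wedge N}\le C\gamma^{1/4}\sum_k\varepsilon_k^{1/4}/s_k\le C\gamma^{1/4}.$$
By Markov's inequality, this bounds the probability of stopping because $V_k>1$.

Next, $\sigma_k=\operatorname{tr}Q^2-2y^\top Qy+(y^\top y)^2$, while $\sigma_{k-1}=\operatorname{tr}Q^2-2\operatorname{tr}Q^3+O(s^{-3})$. By (2.11) with $W=Q$ and $W=I$,
$$\mathsf E_{k-1}|\sigma_k-\sigma_{k-1}-\sigma_{k-1}^2|\le Cs^{-5/2}.$$
The $\tilde\sigma_k$ satisfy the same recursion with error $O(N^{-3})$, and $\sum_{k<\tau}(|\sigma_k|+|\tilde\sigma_k|)\le C$. Gronwall's inequality gives
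$$\mathsf E\max_{i\le k\wedge\tau}|\sigma_i-\tilde\sigma_i|\le Cs_k^{-3/2}.\tag{2.14}$$

For $\|W\|\le1$, Case 1 gives
$$\operatorname{tr}W\Delta_k=d_k\operatorname{tr}WQ^2+O(s^{-2}),\qquad\mathsf E_{k-1}|\operatorname{tr}W\xi_k|^2\le Cs^{-3}.\tag{2.15}$$
Take $W=I$. We have $d_k=t_{k-1}+O(1/s)$, and $\sum|\operatorname{tr}Q_k^2|\le C$ by (2.9). The inequalities of Gronwall and Doob give
$$\mathsf E\max_{i\le k\wedge\tau}|t_i|^2\le Cs_k^{-2}.\tag{2.16}$$

Apply (2.14) and (2.16) on each dyadic range of $s_k$ and sum. The probability of stopping through either of the first two inequalities in (2.7) is then at most $Cs_N^{-1/4}\le C\gamma$. The bound on $d_k$ follows from (2.16). The last assertion follows by summing (2.15), since $|\operatorname{tr}WQ^2|\le C/s$. $\square$

## 3. Second moments of the quadratic forms

For Gaussian $X$ we would have $\mathsf E_{k-1}|e_k|^2=2\|Q_k\|_2^2$ and $\mathsf E_{k-1}e_k^2=2\operatorname{tr}Q_k^2$. Assumption (1.5) gives only upper bounds. We now show that the randomness of $Q_k$ restores the Gaussian values, and also supplies a Lindeberg condition.

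**LEMMA 3.1.** *With $e=[Q_k]$,*
$$\mathsf EI_{\{\tau\ge k\}}\Big(\Big|\int|e|^2d\nu_k-\frac2{s_k}\Big|+\Big|\int e^2d\nu_k\Big|+\int|e|^2\wedge|e|^4\,d\nu_k\Big)\le\frac{C\varepsilon_k^{1/8}}{s_k}.$$

PROOF. Fix $k$. For a frozen vector $U$, the quadratic form $U^\top Q_jU$ is nearly a martingale in $j$, and its increments are squares of bilinear forms. Those bilinear forms are nearly martingales too, and we treat them first.

*Step 1: the drift.* For $j\le k$ write
$$Q_j=-\sum_{i<j}\xi_i+\mathcal R_j,\qquad\mathcal R_j=P_0+\sum_{i<j}\Delta_i+(Q_j-P_{j-1}).$$
The right side of (2.5) is $O(N^{-1/2})$ for $A=P_0$. By (2.13) it is $O(\varepsilon_i^{1/2}s_i^{-3/2})$ for $A=\Delta_i$. By (2.8) it is $O(s_i^{-3/2})$ for $A=Q_i-P_{i-1}$. Hence, for $j\le l\le k$,
$$\|\mathcal R_j\|_{(j)}+\|U^\top\mathcal R_jU'\|_{L^4(\nu_k\otimes\nu_l)}\le C(\varepsilon_j/s_j)^{1/2},\tag{3.1}$$
$$\|U^\top(\mathsf E_{j-1}y_jy_j^\top)U'\|_{L^4(\nu_k\otimes\nu_l)}\le Cs_j^{-3/2}.\tag{3.2}$$

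*Step 2: two kernels.* Given the past, regard $y_i=y_i(X_i)$ as a function of the $i$th sample. For $l\ge i$ consider the operators from $L^2(\mu)$ to $L^2(\nu_l)$ with kernels
$$\mathcal K_1(U,X)=|U^\top y_i(X)|^2-1/s_i,\qquad\mathcal K_2(U,X)=(U^\top y_i(X))^2.$$
We claim that, for $a=1,2$,
$$\|\mathcal K_a\|_{\rm HS}\le C/s_i,\qquad\|\mathcal K_a\|_{\rm op}\le C\varepsilon_i/s_i.\tag{3.3}$$
The first bound follows from (2.4), (2.8) and $|y_i|^2\le C/s_i$.

For the second, subtract $|y_i|^2-1/s_i$ from $\mathcal K_1$ and $y_i^\top y_i$ from $\mathcal K_2$. By (2.9) and (2.11), both have $L^2(\mu)$ norm $O(\varepsilon_i/s_i)$. The remaining operators send $\psi$ to $[S]$, where $S=\int\psi\,y_iy_i^*\,d\mu$ or $S=\int\psi\,y_iy_i^\top d\mu$. By duality, (2.11) and Case 3,
$$\|S\|_{(i)}\le C(\varepsilon_i/s_i)\|\psi\|_{L^2(\mu)}.$$
Now (2.4) proves (3.3).

*Step 3: bilinear forms.* Fix $j<k$ and put $\omega=\nu_k\otimes\nu_j$. In this step $L^p$ means $L^p(\omega)$. Let $F(w)$ be $|w|^4$ or $w^4$, and let $a_F$ be $2$ or $0$, respectively. We prove that $p_j=U^\top y_j(U')$ satisfies
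$$\mathsf EI_{\{\tau\ge j\}}\Big|\int F(p_j)\,d\omega-\frac{a_F}{s_j^2}\Big|\le\frac{C(\varepsilon_j^{1/8}+\varepsilon_k)}{s_j^2},\qquad\mathsf E\int|p_j|^4\wedge|p_j|^8\,d\omega\le\frac{C\varepsilon_j^{1/2}}{s_j^2}.\tag{3.4}$$

For $i<j$ let $\delta_i=U^\top\xi_iU'$ and $Z_i=\delta_1+\dots+\delta_i$. Up to the squared mean, which is controlled by (3.2), $\mathsf E_{i-1}|\delta_i|^2$ is the kernel of $(\mathcal K_1+1/s_i)(\mathcal K_1+1/s_i)^\top$. Here $1/s_i$ denotes a constant kernel. Likewise $\mathsf E_{i-1}\delta_i^2$ is the kernel of $\mathcal K_2\mathcal K_2^\top$. Bounding one factor in operator norm and the other in Hilbert–Schmidt norm gives
$$\big\|\mathsf E_{i-1}|\delta_i|^2-s_i^{-2}\big\|_{L^2}+\big\|\mathsf E_{i-1}\delta_i^2\big\|_{L^2}\le C\varepsilon_i/s_i^2.\tag{3.5}$$
Also $\|\delta_i\|_{L^4}\le C|y_i||D_i^{1/2}y_i|+Cs_i^{-3/2}$, by (2.4) and (3.2). Therefore (2.8) and (2.10) give
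$$\mathsf E_{i-1}\|\delta_i\|_{L^4}^2\le C/s_i^2,\qquad\mathsf E_{i-1}\|\delta_i\|_{L^4}^4\le C\varepsilon_i/s_i^3.\tag{3.6}$$

Put $h^2=\varepsilon_j^{-1/2}/s_j\le1$, $\Phi(t)=t^4\min(1,t^2/h^2)$ and $Z^*=\max_{i<j}|Z_i|$. By (3.5), $\langle Z\rangle\le C/s_j+r$ with $\|r\|_{L^2}\le C\varepsilon_j/s_j$. Apply Lemma 2.1 for each $(U,U')$, with $t^4$ and with $\Phi$, and integrate:
$$\mathsf E\|Z_i\|_{L^4}^4\le C/s_i^2,\qquad\mathsf E\int\Phi(Z^*)\,d\omega\le C\varepsilon_j^{1/2}/s_j^2.\tag{3.7}$$

Now expand $F(Z_{i-1}+\delta_i)-F(Z_{i-1})$ in powers of $\delta_i$ and $\bar\delta_i$, integrate, and sum over $i<j$.

The terms of degree one are martingale differences built from $\int\psi_i\delta_i\,d\omega$, with $\psi_i$ predictable and $|\psi_i|\le C|Z_{i-1}|^3$. Split $\psi_i$ according to whether $|Z_{i-1}|\le h$.

- The bounded part $\psi_i'$ gives $\operatorname{tr}W\xi_i$, where $W=\int\psi_i'\,UU'^\top d\omega$. The entries of $UU'^\top$ are orthonormal in $L^2(\mu\otimes\mu)$, so $\|W\|_2\le Ch^3$ by Bessel's inequality. By (2.11) and Case 2, the sum has standard deviation at most $Ch^3/s_j\le C\varepsilon_j/s_j^2$.
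- The other part has $L^{4/3}$ norm at most $C(\int\Phi(Z^*)\,d\omega)^{3/4}$. By (3.6), (3.7) and the first inequality of Lemma 2.1, the corresponding sum has expected modulus at most $C\varepsilon_j^{3/8}/s_j^2$.

The terms of degrees three and four contribute at most $C\varepsilon_j^{1/2}/s_j^2$ in expected modulus. This follows from the Cauchy–Schwarz inequality, (3.6) and the bound $\mathsf E\int|Z_{i-1}|^2|\delta_i|^2d\omega\le C/s_i^3$.

The terms of degree two are bounded by $C\|Z_{i-1}\|_{L^4}^2\|\delta_i\|_{L^4}^2$. By (3.6) and (3.7), replacing them by their conditional expectations costs at most $C\varepsilon_j^{1/2}/s_j^2$. By (3.5), up to a further error $C\varepsilon_j/s_j^2$ in expected modulus, what remains is
$$2a_F\sum_{i<j}s_i^{-2}\int|Z_{i-1}|^2d\omega.\tag{3.8}$$

The integral of $|U^\top Q_iU'|^2$ against $\mu\otimes\mu$ is $\|Q_i\|_2^2$. Restricting to $\mathcal G_k\times\mathcal G_j$ changes it by $O(\varepsilon_k/s_i)$. Indeed, $|Q_iU|^2$ has $L^2(\mu)$ norm $O(1/s_i)$, and the omitted sets have measure $O(1/s_k)$. By (2.9) and (3.1),
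$$\int|Z_{i-1}|^2d\omega=s_i^{-1}\big(1+O(\varepsilon_i^{1/2}+\varepsilon_k)\big).$$
So (3.8) equals $s_j^{-2}\big(a_F+O(\varepsilon_j^{1/2}+\varepsilon_k)\big)$.

Finally, $p_j=(1-\phi')U^\top Q_jU'$, where $\phi'=1-\chi_j\beta_j^{-1/2}$ is evaluated at $U'$. This function is bounded, and $\int|\phi'|^2d\mu\le C/s_j$. Thus
$$\mathsf EI_{\{\tau\ge j\}}\int|\phi'Z_{j-1}|^4d\omega\le Ch^4/s_j+C\mathsf E\int\Phi(Z^*)\,d\omega\le C\varepsilon_j^{1/2}/s_j^2.$$
With (3.1), this gives $\mathsf EI_{\{\tau\ge j\}}\|p_j+Z_{j-1}\|_{L^4}^4\le C\varepsilon_j^{1/2}/s_j^2$. Both parts of (3.4) follow, the second because $t^4\wedge t^8\le\Phi(t)$.

*Step 4: quadratic forms.* Let $\delta_j'=U^\top\xi_jU$ and $Z_j'=\delta_1'+\dots+\delta_j'$. By (3.1), and by (2.15) applied to $\sum\operatorname{tr}\xi_j$,
$$\mathsf EI_{\{\tau\ge k\}}\|e+Z_{k-1}'\|_{L^2(\nu_k)}^2\le C\varepsilon_k/s_k.\tag{3.9}$$
By (3.3), we have $\mathsf E\|Z_j'\|_{L^2(\nu_k)}^2\le C/s_j$, and $\delta_j'$ differs from $(U^\top y_j)^2$ by $O(\varepsilon_j/s_j)$ in $L^2(\nu_k)$.

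Expand $\int|Z_{k-1}'|^2d\nu_k$ and $\int(Z_{k-1}')^2d\nu_k$. The cross terms are martingale differences. By the operator bound in (3.3), their conditional variances are at most $C(\varepsilon_j/s_j)^2\|Z_{j-1}'\|_{L^2(\nu_k)}^2$. So their sum has standard deviation $O(\varepsilon_k/s_k)$.

The diagonal terms sum to $\sum_{j<k}\int F(U^\top y_j)\,d\nu_k$, with an error $O(\varepsilon_k/s_k)$ in expected modulus. By (2.4) and (2.10), the $j$th summand has second moment $O(\varepsilon_j/s_j^3)$. We may therefore replace the summands by their conditional expectations, at a cost $O(\varepsilon_k^{1/2}/s_k)$. These expectations are the integrals in (3.4). Since
$$\sum_{j<k}s_j^{-2}=(1+O(\varepsilon_k))/s_k,$$
the first two estimates of the lemma follow from (3.9).

For the third, apply Lemma 2.1 to $Z'$ with $\Phi_1(t)=t^2\wedge t^4$. By (3.4), the increments contribute $O(\varepsilon_k^{1/2}/s_k)$. By (2.4),
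$$\langle Z'\rangle\le C\sum_{j<k}I_{\{\tau\ge j\}}|Q_jU|^2|J_j^{1/2}Q_jU|^2.$$
Write $|Q_jU|^2=\|Q_j\|_2^2+[Q_j\bar Q_j](U)$. The first term is $O(1/s_j)$, and the second has $L^2(\nu_k)$ norm $O(s_j^{-3/2})$. By (2.10), we get $\langle Z'\rangle\le r_1+r_2$ with $r_1,r_2\ge0$ and
$$\int r_1^2\,d\nu_k\le C\varepsilon_k/s_k,\qquad\int r_2\,d\nu_k\le C\varepsilon_k^{1/2}/s_k.$$
Since $\Phi_1(\langle Z'\rangle^{1/2})\le C(r_1^2+r_2)$, a last use of (3.9) finishes the proof. $\square$

## 4. The logarithmic potential

We now prove Lemma 1.1, with $\Omega=\{\tau>N\}$. By Lemmas 2.3 and 3.1,
$$\mathsf EI_\Omega\sum_k(1-\chi_k)\le C\sum_k\varepsilon_k^{1/8}/s_k\le C.\tag{4.1}$$
By the rank inequalities of Section 1, it suffices to prove (1.6) and (1.7) with $B_n$ replaced by
$$\widehat B=\frac1N\sum_k\chi_kT^{1/2}X_kX_k^\top T^{1/2}.$$
Let $\widehat G$ be the corresponding version of $G_n$. We have
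$$\operatorname{tr}(\widehat B-z)^{-1}-\operatorname{tr}(bT-z)^{-1}=(N/b)\operatorname{tr}T^{-1}(P_N-P_0).$$
Since $s_N=Nv$, (2.1) and Lemma 2.4 give (1.6).

The matrices with negative definite imaginary part form a convex set, on which $\operatorname{tr}\log$ is a continuous branch of $\log\det$. Following the segments from $bQ_k^{-1}$ to $bP_k^{-1}$ and to $bP_{k-1}^{-1}$ gives
$$\operatorname{tr}\log(bP_k^{-1})-\operatorname{tr}\log(bP_{k-1}^{-1})=\chi_k(\log\beta_k-\log b)-\operatorname{tr}\log(I+Q_k).$$
Congruence by $(T/N)^{1/2}$ takes $bP_N^{-1}$ and $bP_0^{-1}$ to $\widehat B-z$ and $bT-z$, and it adds the same constant to both logarithms. By (2.2), on $\Omega$,
$$\int\log(\lambda-z)\,d\widehat G=\sum_k\big[\chi_k\log\beta_k+(1-\chi_k)\log b-\operatorname{tr}\log(I+Q_k)+1-b\big].$$
Here
$$\operatorname{tr}\log(I+Q_k)=1-b+d_k+O(\varepsilon_k/s_k),$$
$$\chi_k\log\beta_k=\chi_k\big(d_k+e_k-\tfrac12e_k^2\big)+O\big(|d_k|^2+|d_ke_k|+\chi_k|e_k|^3\big).$$

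All expectations below are restricted to $\{\tau\ge k\}$. Lemma 2.4 gives $\mathsf E(|d_k|^2+|d_ke_k|)\le Cs_k^{-3/2}$. Lemma 3.1 and the Cauchy–Schwarz inequality give
$$\mathsf E\Big(\chi_k|e_k|^3+|\mathsf E_{k-1}\chi_ke_k|+|\mathsf E_{k-1}\chi_ke_k^2|+\Big|\mathsf E_{k-1}\chi_k|e_k|^2-\frac2{s_k}\Big|\Big)\le\frac{C\varepsilon_k^{1/16}}{s_k}.\tag{4.2}$$
For the second term we used $\mathsf E_{k-1}e_k=0$ and $\mathsf E_{k-1}|e_k|I\{X_k\notin\mathcal G_k\}\le Cu_k^{1/2}/s_k$.

These bounds have bounded sums over $k$. The martingale part of $\sum\chi_ke_k^2$ has variance at most $\sum\mathsf E\chi_k|e_k|^4\le C$. Together with (4.1), this proves (1.7) with
$$\zeta_k=\Im(\chi_ke_k-\mathsf E_{k-1}\chi_ke_k)\qquad(k\le\tau).$$
For $k>\tau$ let $\zeta_k=\pm s_k^{-1/2}$, with independent uniform signs. Since $(\Im e)^2=(|e|^2-\Re e^2)/2$, (4.2) shows that $\sum\mathsf E_{k-1}\zeta_k^2$ differs by $O(1)$, in expected modulus, from
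$$\sum_{k=1}^N1/s_k=\log(1+1/v)+O(1).$$
This is (1.8), and Lemma 1.1 is proved.

## 5. The global implications

Clearly (b) implies (a). It remains to show that (a) implies (c), that (c) implies (b) and the tightness of $\|B_n\|$, and that (d) implies (c).

Write $S_n(A)=N^{-1}\sum_j(X_j^\top AX_j-\operatorname{tr}A)$. For symmetric $A_n$ with $\|A_n\|\le1$, the variable $S_n(A_n)$ is the difference of the centered traces for the admissible populations $2I+A_n$ and $2I$.

If $|X|^2\le Rn$, its summands are bounded. Choose $A_n$ attaining $\kappa=\kappa(X)$. Then $S_n(A_n)$ has variance $c_n\kappa$, and the Berry–Esseen theorem gives
$$\sup_a\mathsf P(|S_n(A_n)-a|\le t)\le C(1+t)/\sqrt\kappa.\tag{5.1}$$
There is also a symmetric $A_n'$ with $\|A_n'\|\le1$ and $\mathsf ES_n(A_n')=\rho(X)$.

*Proof that* (a) *implies* (c). The sum of the i.i.d. variables $Y_j=(|X_j|^2-n)/N$ is tight. By symmetrization and Lévy's inequality, $\max_j|Y_j-\operatorname{med}Y_1|$ is tight. The average of the $Y_j$ is tight too, so the medians are bounded. Thus $\max_j|X_j|^2/n$ is tight, and independence gives the required $R$.

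Conditioning on $\max_j|X_j|^2\le Rn$, an event of probability at least $1/2$, preserves tightness. Now (5.1) bounds $\kappa$. The tight sequence $S_n(A_n')$ then has bounded variance, so its mean $\rho$ is bounded. $\square$

For the other implications let $B_n^g$ be formed from standard Gaussian samples. Let $p(z)$ denote a bound of the form $C(1+|z|+1/\Im z)^C$.

**LEMMA 5.1.** *If $|X|^2\le Rn$ and $T_n$ is admissible, then for $z\in\mathbb C^+$*
$$\operatorname{Var}\operatorname{tr}(B_n-z)^{-1}\le p(z)\kappa,\qquad\operatorname{Var}\operatorname{tr}(B_n^g-z)^{-1}\le p(z),$$
$$|\mathsf E\operatorname{tr}(B_n-z)^{-1}-\mathsf E\operatorname{tr}(B_n^g-z)^{-1}|\le p(z)(1+\kappa+\rho).$$

PROOF. Adding one sample to a fixed matrix $B'\ge0$ changes the trace of its resolvent by $\Psi(q)=-q_2/(1+q_1)$, where
$$q_i=X^\top W_iX,\qquad W_i=N^{-1}T_n^{1/2}(B'-z)^{-i}T_n^{1/2}.$$
Let $a$ be either $\mathsf Eq$ or $(\operatorname{tr}W_1,\operatorname{tr}W_2)$. Since $\Im(zq_1)\ge0$, we have $|1+q_1|\ge\Im z/|z|$, and likewise for $a_1$. Hence $|\Psi(q)-\Psi(a)|\le p|q-a|$, and the remainder after the linear term is at most $p|q-a|^2$.

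The first choice of $a$ and the Efron–Stein inequality give the variance bounds, since $\kappa=2$ for a Gaussian vector. For the second choice,
$$|\mathsf Eq-a|+\mathsf E|q-a|^2\le p(\kappa+\rho)/N,$$
because $\rho\le(R+1)n$. The same estimate holds for a Gaussian sample, with the same $a$. Replacing the samples one at a time proves the last bound. $\square$

We also use the Helffer–Sjöstrand formula. For real $f\in C_c^\infty(\mathbb R)$ and any $j$, there is a bounded function $w_f=O((\Im z)^j)$ of bounded support such that, for every real symmetric $B$,
$$\operatorname{tr}f(B)=\Re\int_{\mathbb C^+}w_f(z)\operatorname{tr}(B-z)^{-1}\,d^2z.\tag{5.2}$$

*Proof that* (c) *implies* (b) *and the tightness of $\|B_n\|$.* Since $\alpha$ is arbitrary, we may work with the conditioned law. By Lemma 5.1 and (5.2), $\operatorname{tr}f(B_n)-\operatorname{tr}f(B_n^g)$ is bounded in $L^2$ for $f\in C_c^\infty$. Also,
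$$\mathsf E\operatorname{tr}B_n^2=\frac1N\mathsf E(X^\top T_nX)^2+\frac{N-1}N\operatorname{tr}\big((T_n\Sigma)^2\big)=\frac{(\operatorname{tr}T_n)^2}N+\operatorname{tr}T_n^2+O(1),$$
and the same formula holds for $B_n^g$.

Take a smooth cutoff $0\le\vartheta\le1$ equal to $1$ on $[0,R_0]$, with $R_0$ large. By the Gaussian tail bound for the spectral norm, $\mathsf E\operatorname{tr}B_n^2(I-\vartheta(B_n))$ is bounded when the samples are Gaussian. By the preceding comparisons it is bounded for our samples too. Hence $\|B_n\|$ is tight.

An analytic $f$ can now be cut off smoothly outside a long interval, which affects its statistic only with small probability. Statement (b) follows from the theorem of Bai and Silverstein for $B_n^g$. $\square$

*Proof that* (d) *implies* (c). Taking $T_n=I$ shows that $\max_j|X_j|^2/N\le\|B_n\|$ is tight. Choose $R$ and condition as before. Statement (d) is preserved.

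Suppose that $\kappa\to\infty$ along a subsequence. For fixed $z\in\mathbb C^+$, the variable $M_n(z)/\sqrt\kappa$ tends to zero in probability and has bounded variance. It therefore tends to zero in $L^1$. By Lemma 5.1, (5.2) and dominated convergence,
$$\operatorname{tr}f(B_n)-\mathsf E\operatorname{tr}f(B_n)=o_P(\sqrt\kappa)\qquad(f\in C_c^\infty).$$
Take $f(x)=x$ on a long interval, and use the tightness of $\|B_n\|$ for the populations $2I+A_n$ and $2I$. It follows that $S_n(A_n)$ lies in a nonrandom interval of length $o(\sqrt\kappa)$ with probability at least $1/2$. This contradicts (5.1), so $\kappa$ is bounded.

Suppose next that $\rho\to\infty$ along a subsequence. For fixed $z$, both $M_n(z)$ and its Gaussian analogue are tight with bounded variance, so their means are bounded. Lemma 5.1, (5.2) and dominated convergence now give
$$\operatorname{tr}f(B_n)-\operatorname{tr}f(B_n^g)=o_P(\rho).$$
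The same cutoff argument shows that $S_n(A_n')=o(\rho)$ with probability at least $1/2$. This contradicts $S_n(A_n')=\rho+O_P(1)$. The proof of Theorem 1.1 is complete. $\square$

## APPENDIX

We prove Lemma 2.3. Put $u=u_k$, and note that $u^2n\ge1$ for large $n$. Let $\Pi$ and $\Pi'$ be the spectral projections of $D$ on $(un,\infty)$ and $(u^2n,\infty)$. Their ranks are at most $K/u$ and $K/u^2$. Set
$$\mathcal G_k=\{U:|\Pi'U|^2\le u^2n\}.$$
By Markov's inequality, $\mu(\mathcal G_k^c)\le K/(u^4n)\le Cu/s_k$.

For a real unit vector $w$, split $w^\top U$ along $\Pi'$ and $I-\Pi'$. The first part has second moment at most $1$, and its square is at most $u^2n$ on $\mathcal G_k$. By (1.5), the second part has fourth moment at most $1+Ku^2n$. Hence
$$\int(w^\top U)^4\,d\nu_k\le Cu^2n.\tag{A.1}$$

Let $A$ be real symmetric and put $A'=A-\Pi^\perp A\Pi^\perp$. Then $\operatorname{rank}A'\le2K/u$ and $\|A'\|_2\le2\|\Pi A\|_2$. Diagonalizing $A'$ and using (A.1), we get
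$$\|[A']\|_{L^2(\nu_k)}^2\le Cu^2n\|A'\|_1^2\le Cun\|\Pi A\|_2^2.$$
By (1.5), the other part of $A$ contributes at most $K\operatorname{tr}D\Pi^\perp A^2$. Since $D_k=un\Pi+D\Pi^\perp\le D_i$, the first inequality in (2.4) follows for real symmetric $A$. Taking the real and imaginary parts of $(A+A^\top)/2$ gives the general case. The second inequality in (2.4) follows by taking $A=ww^*$.

For (2.5), put $a=\|D_i^{1/2}A\|_2$, $Y=|AU'|^2$ and $Y'=|D_i^{1/2}AU'|^2$. By (2.4), the fourth power of the left side of (2.5) is at most $C\int YY'\,d\nu_j$. The means of $Y$ and $Y'$ under $\mu$ are at most $a^2$. By (2.4) again, their deviations from these means have $L^2(\nu_j)$ norms at most $Ca\|A\|$ and $Ca\|D_i^{1/2}AD_i^{1/2}\|$, respectively. Since $\|A\|\le a$,
$$\int YY'\,d\nu_j\le Ca^4+Ca^2\|A\|\,\|D_i^{1/2}AD_i^{1/2}\|,$$
which gives (2.5). $\square$
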